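# Sharp Worst-Case Error of Distributed Robust Kernel Regression in Terms of One Uniform Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust losses and divide-and-conquer averaging are standard tools for regression on large data sets, and such data are often serially dependent. We study the distributed robust algorithm of Wang, Hu and Lei for bounded outputs, source exponent $1/2\le r\le1$, capacity exponent $0<s<1$, and a possibly non-convex loss of order $0<p\le1$. Our main bound needs only one uniform mixing coefficient $\phi_g$ to lie below a constant depending on $s$. For $m$ samples, $k$ machines, regularization parameter $\lambda$ and robustification parameter $h$ in an explicit range, the expected error is at most a constant times

$$\lambda^r+\sqrt{\frac{g}{m\lambda^{s}}}+\frac{gk}{m\lambda^{(1+s)/2}}+h^{-2p}.$$

For losses of exact order $p$, small $\lambda$, and even $g$ with $g/2$ dividing $m/k$, one fixed kernel gives a matching lower bound. When $r>1/2$, a half-sample correction passes the resulting limit on $k$, still with one communication round and no mixing rate. Under $\alpha$-mixing we also reduce the robust error to $h^{-2p}$. The proofs combine a localization of the non-convex minimizer with moment inequalities in Hilbert spaces.

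## 1. Introduction

Regression aims to recover $f^*(x)=\mathbb E[y\mid x]$ from observed input-output pairs. Least squares reacts strongly to large residuals. A common remedy is the loss $G(z^2/h^2)$, built from a windowing function $G$ and a robustification parameter $h$ [1,2]. We assume that $G$ is differentiable on $[0,\infty)$ and that, for some $0<p\le1$,

$$G'(0)=1,\qquad 0<G'(t)\le C_G,\qquad |G'(t)-1|\le c_pt^p. \tag{1}$$

The restriction $p\le1$ excludes no loss, since (1) with $p>1$ implies (1) with $p=1$. The usual examples are:

- Fair loss: $G'(t)=(1+\sqrt t)^{-1}$, $p=1/2$.
- Cauchy loss: $G'(t)=(1+t/2)^{-1}$, $p=1$.
- Correntropy loss: $G'(t)=e^{-t/2}$, $p=1$.
- Huber loss: $G'(t)=\min\{1,t^{-1/2}\}$, $p=1$.

Distributed learning fits an estimator on each of $k$ machines and averages the results. For independent data and least squares, it keeps the minimax rate $m^{-r/(2r+s)}$ of [3] when $k$ is not too large [4,5]. Meng, Mao and Guo [6] recently obtained this rate for distributed robust gradient descent, with independent data and $h\ge m^{(p+1+r)/(2p(2r+s))}$.

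Data collected over time are commonly modelled by mixing sequences. Kernel methods for such data are studied in [7,8], distributed least squares in [9], and Markov chains with a spectral gap and a contraction property in [10]. These works impose quantitative decay of the dependence.

The closest work is that of Wang, Hu and Lei [1], who bound the error of the distributed robust algorithm under $\alpha$-mixing and $\phi$-mixing. We improve both of their theorems. For $\phi$-mixing, bounded outputs, $1/2<r\le1$ and $0<s<1$, the conditions for the rate $O(m^{-r/(2r+s)})$ compare as follows.

| | [1, Corollary 2] | Corollary 1 below |
|---|---|---|
| Mixing | $\phi_\ell=O(\ell^{-j})$, $j>2$ | $\phi_\ell\to0$ |
| Extra smoothness | $2r+s>2$ | none |
| Largest $k$ | $m^{\frac{2r+s-2}{4r+2s}}$ | $m^{\frac{2r+s-1}{4r+2s}}$ |
| Smallest $h$ | $m^{\frac{p+1+r}{2p(2r+s)}}$ | $m^{\frac{r}{2p(2r+s)}}$ |

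The aim of this paper is to determine how robustness, dependence and partitioning jointly affect the error. For the Fair, Cauchy and correntropy losses, Theorems 2 and 3 give matching bounds in $m,k,\lambda,h,g$, over the range stated there. Theorem 4 shows how to use more machines than plain averaging allows.

## 2. Main Results

### 2.1. Preliminaries and Problem Setup

Let $\mathcal X$ be a separable metric space. The observations $z_i=(x_i,y_i)$ have a common law $\rho$ on $\mathcal X\times[-M,M]$, with input marginal $P_X$. Stationarity is not needed.

**Definition 1.** For $\sigma$-fields $\mathcal E,\mathcal F$, set

$$\alpha(\mathcal E,\mathcal F)=\sup|P(A\cap B)-P(A)P(B)|,\qquad \phi(\mathcal E,\mathcal F)=\sup|P(B\mid A)-P(B)|,$$

with suprema over $A\in\mathcal E$ of positive probability and $B\in\mathcal F$. The coefficients $\alpha_\ell,\phi_\ell$ of a sequence are the suprema over $t$ of these quantities for $\mathcal E=\sigma(z_i:i\le t)$ and $\mathcal F=\sigma(z_i:i\ge t+\ell)$.

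Let $K$ be a Mercer kernel with $K(x,x)\le1$, let $\mathcal H_K$ be its reproducing kernel Hilbert space, and write $K_x=K(x,\cdot)$.

**Definition 2.** For a data set $D$, let $f_{D,\lambda}$ be any measurably chosen global minimizer over $\mathcal H_K$ of

$$\frac{h^2}{2|D|}\sum_{(x,y)\in D}G\Big(\frac{(y-f(x))^2}{h^2}\Big)+\frac\lambda2\|f\|_K^2 .$$

Split $D=\{z_i\}_{i=1}^m$ into consecutive blocks $D_1,\dots,D_k$ of size $n=m/k$. The distributed estimator is $\bar f_{D,\lambda}=\frac1k\sum_{\ell=1}^k f_{D_\ell,\lambda}$.

### 2.2. Learning Rates

Write $\|\cdot\|_\rho$ for the norm of $L^2_{P_X}$, and let $L_Kf=\int f(x)K_x\,dP_X$. The following assumptions are in force throughout.

**Assumption 1.** For some $0<s<1$ and all $\lambda>0$, $\mathcal N(\lambda):=\operatorname{Tr}((L_K+\lambda I)^{-1}L_K)\le C_0\lambda^{-s}$.

**Assumption 2.** For some $1/2\le r\le1$, $f^*=L_K^rh_\rho$ with $\|h_\rho\|_\rho\le R$.

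The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $G,p,r,s,M,R,C_0$, and on $\epsilon$ when it appears. In particular, $C$ does not depend on $m,k,\lambda,h$ or the mixing coefficients. The constant $h_0\ge1$ is fixed in Lemma 2.

For the $\alpha$-mixing bound, put

$$\mathcal N_n=\lambda^{-s}+\inf_{0<\beta\le1}\lambda^{-s-\beta(1-s)}\sum_{\ell=1}^n\alpha_\ell^\beta,\qquad A_n=1+\sum_{\ell=1}^n\alpha_\ell .$$

**Theorem 1.** *If $0<\lambda\le1$ and $h\ge h_0\lambda^{-1/(4p)}$, then*

$$\mathbb E\|\bar f_{D,\lambda}-f^*\|_\rho\lesssim\lambda^r+\sqrt{\frac{\mathcal N_m}{m}}+\frac{\min\{\sqrt{\mathcal N_nA_n},\ \lambda^{1/4}\mathcal N_n\}}{n\lambda}+h^{-2p}.$$

**Remark 1.** With $\lambda=m^{-1/(2r+s)}$ and $\beta=\delta/(2+\delta)$, the bound of [1, Theorem 1] contains our first two terms and the first entry of the minimum. Its robust error is at least $h^{-2p}\lambda^{-p-1}$. Theorem 1 removes the factor $\lambda^{-p-1}$. The second entry of the minimum is a further gain when $s<1/2$ and the mixing is fast. We do not claim that the term containing the minimum is sharp.

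For $\phi$-mixing, fix an integer $g\ge1$. Call the parameters *admissible* if

$$0<\lambda\le1,\qquad \lambda^{-1-s/2}\le \frac ng\le\frac mg\le\lambda^{-3},\qquad h\ge h_0\lambda^{-1/(4p)}. \tag{2}$$

For fixed $g$ and $\lambda=m^{-1/(2r+s)}$, this holds for large $m$ whenever the bound of [1, Theorem 2] tends to zero. Define

$$\mathcal B=\lambda^r+\sqrt{\frac{g}{m\lambda^s}}+\frac{g}{n\lambda^{(1+s)/2}}+h^{-2p}.$$

**Theorem 2.** *There is $\theta>0$, depending only on $s$, such that $\phi_g\le\theta$ and (2) imply*

$$\mathbb E\|\bar f_{D,\lambda}-f^*\|_\rho\lesssim\mathcal B .$$

*The constant does not depend on $g$.*

Say that $G$ has *exact order* $p$ if $(1-G'(t))/t^p\to c_G\ne0$ as $t\downarrow0$. The Fair, Cauchy and correntropy losses have this property, and the Huber loss does not.

**Theorem 3.** *Let $G$ have exact order $p$. There are a kernel and a marginal $P_X$ satisfying Assumption 1, and constants $c,\lambda_0>0$, with the following property. If (2) holds, $\lambda\le\lambda_0$, $g$ is even and $g/2$ divides $n$, then some sequence with $\phi_g=0$ and $M=R=1$ satisfies*

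$$\mathbb E\|\bar f_{D,\lambda}-f^*\|_\rho\ge c\,\mathcal B .$$

*For $g=2$ the sequence is strictly stationary.*

**Corollary 1.** *Let $r>1/2$, $\phi_\ell\to0$ and $\lambda=m^{-1/(2r+s)}$. If*

$$k=O\big(m^{\frac{2r+s-1}{4r+2s}}\big),\qquad h^{-1}=O\big(m^{-\frac{r}{2p(2r+s)}}\big), \tag{3}$$

*then $\mathbb E\|\bar f_{D,\lambda}-f^*\|_\rho=O(m^{-r/(2r+s)})$. Conversely, in the setting of Theorem 3 with $g=2$, admissible parameters attain this rate in the worst case only if $\lambda\asymp m^{-1/(2r+s)}$ and (3) holds.*

**Remark 2.** A strictly stationary $\alpha$-mixing sequence with $\phi_\ell<1$ for a single $\ell$ has $\phi_\ell\to0$ [11, Theorem 4.1]. Corollary 1 therefore covers every such sequence, however slowly $\alpha_\ell$ decays.

The limit on $k$ in (3) comes from a second-order bias, and this bias can be reduced. Let each machine also fit the two consecutive halves $D_\ell',D_\ell''$ of its block, and define

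$$\tilde f_{D,\lambda}=\frac1k\sum_{\ell=1}^k\Big(2f_{D_\ell,\lambda}-\frac{f_{D_\ell',\lambda}+f_{D_\ell'',\lambda}}2\Big).$$

This is Quenouille's half-sample correction [12]. A related correction was used for distributed parametric estimation with independent data in [13].

**Theorem 4.** *For each $0<\epsilon\le s(1-s)/12$ there is $\theta>0$ with the following property. If $\phi_g\le\theta$, $n$ is even, and (2) holds with $n/2$ in place of $n$, then*

$$\mathbb E\|\tilde f_{D,\lambda}-f^*\|_\rho\lesssim\lambda^r+\sqrt{\frac g{m\lambda^s}}+h^{-2p}+\lambda^{-3\epsilon}\Big(\frac g{n\sqrt\lambda}+\frac{(g/n)^{3/2}}{\lambda^{1+s/2}}\Big).$$

**Corollary 2.** *Let $r>1/2$, $\phi_\ell\to0$, $\lambda=m^{-1/(2r+s)}$, and let $h$ satisfy (3). Then $\tilde f_{D,\lambda}$ has expected error $O(m^{-r/(2r+s)})$ whenever $k\le m^\kappa$ for a fixed*

$$\kappa<\min\Big\{\frac{2r+2s-1}{4r+2s},\ \frac{4r+2s-2}{6r+3s},\ \frac{4r+s-2}{4r+2s}\Big\}.$$

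**Remark 3.** All three exponents exceed the exponent of $k$ in (3). For $r=1$, $s=1/2$, $p=1$, the exponent of $k$ is $0.1$ in [1], $0.3$ in Corollary 1, and anything below $0.4$ in Corollary 2. The required exponent of $h$ falls from $0.6$ to $0.2$.

## 3. Proofs

Sections 3.1 and 3.2 are deterministic. There $D$ is an arbitrary data set of size $n$, and $\|\cdot\|_D$ is its empirical $L^2$ norm.

### 3.1. Expression of $f_{D,\lambda}$

Let $L_\lambda=L_K+\lambda I$ and $f_\lambda=L_\lambda^{-1}L_Kf^*$. Spectral calculus gives $\|f_\lambda-f^*\|_\rho\le R\lambda^r$ and $\|f_\lambda\|_K\le R$. Hence $|y-f_\lambda(x)|\le M_1:=M+R$.

Equip $\mathcal H_K$ with $\langle u,v\rangle_\lambda=\langle u,v\rangle_\rho+\lambda\langle u,v\rangle_K$, and put $w_x=L_\lambda^{-1}K_x$. Then

$$v(x)=\langle v,w_x\rangle_\lambda,\qquad\|w_x\|_\lambda^2\le\lambda^{-1},\qquad\mathbb E\|w_x\|_\lambda^2=\mathcal N(\lambda).$$

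Let $\xi(z)$ be $(y-f_\lambda(x))w_x$ minus its mean. Define

$$\eta=\frac1n\sum_i\xi(z_i),\qquad \Delta=\frac1n\sum_iw_{x_i}\otimes w_{x_i}-\mathbb E[w_x\otimes w_x].$$

Here the tensor products and the operator norm $\|\Delta\|$ refer to $\langle\cdot,\cdot\rangle_\lambda$. The normal equation for $f_\lambda$ gives

$$\langle\eta,v\rangle_\lambda=\frac1n\sum_i(y_i-f_\lambda(x_i))v(x_i)-\lambda\langle f_\lambda,v\rangle_K,\qquad\langle\Delta u,v\rangle_\lambda=\langle u,v\rangle_D-\langle u,v\rangle_\rho. \tag{4}$$

Set $V(t)=\frac{h^2}2(G(t^2/h^2)-G(0))$ and $\omega(t)=t-V'(t)$. By (1), $|\omega(t)|\le c_ph^{-2p}|t|^{2p+1}$. The next identity is the decomposition of [1] in these coordinates.

**Lemma 1.** *Let $u=f_{D,\lambda}-f_\lambda$, $\omega_i=\omega(y_i-f_{D,\lambda}(x_i))$ and $E=\frac1n\sum_i\omega_iw_{x_i}$. Then*

$$u=\eta-\Delta u-E,\qquad\|E\|_\lambda^2\le(1+\|\Delta\|)\,\frac1n\sum_i\omega_i^2. \tag{5}$$

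*Proof.* The first-order condition reads $\lambda\langle f_{D,\lambda},v\rangle_K=\frac1n\sum_iV'(y_i-f_{D,\lambda}(x_i))v(x_i)$. Together with (4) it gives the identity. The bound follows from Cauchy–Schwarz and $\|v\|_D^2\le(1+\|\Delta\|)\|v\|_\lambda^2$. □

### 3.2. Error Decomposition

For a non-convex loss, (5) does not by itself locate the minimizer. We use the quantity

$$\Psi^2=\frac1n\sum_i\min\{u(x_i)^2,h^2\}+\lambda\|u\|_K^2 .$$

**Lemma 2.** *There are constants $c_0>0$ and $h_0\ge\max\{1,1/c_0\}$ such that the following hold for $0<\lambda\le1$ and $h\ge h_0\lambda^{-1/(4p)}$.*

*(a) $\Psi\lesssim1$ and $\Psi^2\lesssim h^{-4p}+|\langle\eta,u\rangle_\lambda|$.*

*(b) $\|u\|_\lambda\le2\Psi+\Psi^2/(h\sqrt\lambda)+\|\Delta u\|_\lambda$.*

*(c) If $\|\eta\|_\lambda\le c_0h\sqrt\lambda$, then $\frac34\|u\|_\lambda\le2\Psi+Ch^{-2p}+\|\Delta u\|_\lambda$. If also $\|\Delta\|\le1/2$, then $\|u\|_\lambda\lesssim h^{-2p}+\|\eta\|_\lambda$.*

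*Proof.* The condition on $h$ gives $h^{-2p}\le\sqrt\lambda$ and $h^2\ge h_0^2\lambda^{-1/2}$. Fix $c_1\in(0,1]$ with $c_pc_1^{2p}\le1/16$. Then $V(t)\ge t^2/4$ for $|t|\le c_1h$. Since $V$ increases with $|t|$, we have $V(t)\gtrsim\min\{t^2,h^2\}$ for all $t$.

Comparing the objective at $f_{D,\lambda}$ with its value at $0$ now gives $\Psi\lesssim1$. In particular, $\|u\|_\infty\lesssim\lambda^{-1/2}$.

For $|e|\le M_1$ and $|t|\le\|u\|_\infty$, consider

$$B(e,t)=V(e-t)-V(e)+et=\frac{t^2}2-\int_e^{e-t}\omega .$$

If $|t|\le c_1h$, the integral has modulus at most $4c_ph^{-2p}|t|(M_1^{2p+1}+|t|^{2p+1})$. Thus $B(e,t)\ge t^2/8-Ch^{-4p}$. If $|t|>c_1h$ and $h_0$ is large, then $|e-t|\ge c_1h/2$, and

$$B(e,t)\ge c_1^2h^2/16-C_GM_1^2/2-C\lambda^{-1/2}\ge c_1^2h^2/32 .$$

In both cases $B(e,t)\ge c\min\{t^2,h^2\}-Ch^{-4p}$, with constants independent of $h_0$. Comparing the objective with its value at $f_\lambda$ and using (4) yields

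$$\frac1n\sum_iB\big(y_i-f_\lambda(x_i),u(x_i)\big)+\frac\lambda2\|u\|_K^2\le\langle\eta,u\rangle_\lambda .$$

This proves (a).

Since $\|u\|_\infty\le\Psi/\sqrt\lambda$, we have $\|u\|_D\le\Psi+\Psi^2/(h\sqrt\lambda)$. By (4), $\|u\|_\lambda^2\le\|u\|_D^2+\Psi^2+\|\Delta u\|_\lambda\|u\|_\lambda$. This proves (b).

If $\|\eta\|_\lambda\le c_0h\sqrt\lambda$ and $c_0$ is small, (a) gives $\Psi^2/(h\sqrt\lambda)\le Ch^{-2p}+\|u\|_\lambda/4$. The first claim in (c) follows from (b). When $\|\Delta\|\le1/2$, that claim and (a) give $\|u\|_\lambda\lesssim h^{-2p}+(\|\eta\|_\lambda\|u\|_\lambda)^{1/2}$, which proves the second. □

### 3.3. Estimates in Distributed Learning

We first prove four probability lemmas. All Hilbert spaces are separable. Lemma 3 is classical and goes back to Ibragimov [14].

**Lemma 3.** *Let $\phi(\sigma(U),\sigma(W))\le\theta\le1$ and $\nu=P_{U,W}-P_U\otimes P_W$.*

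*(a) For every measurable set $\mathcal C$ with sections $\mathcal C_u$, almost surely $|P((U,W)\in\mathcal C\mid U)-P_W(\mathcal C_U)|\le\theta$.*

*(b) The marginals of $|\nu|$ are at most $2\theta P_U$ and $2P_W$.*

*(c) Let $Y_1,\dots,Y_n$ be centered and Hilbert-valued, with $\phi_1\le\theta$ and $\mathbb E\|Y_t\|^2\le a$. If $0<\gamma\le1$ and $1+2\sqrt\theta\le2^\gamma$, then $\mathbb E\|\sum_tY_t\|^2\le4n^{1+\gamma}a$.*

*Proof.* Claim (a) holds for finite unions of rectangles with disjoint first sides, and extends by the monotone class theorem. Applying it to a Hahn decomposition of $\nu$ gives the first bound in (b). The second follows from $|\nu|\le P_{U,W}+P_U\otimes P_W$.

By (b) and Cauchy–Schwarz, adjacent centered sums satisfy $|\mathbb E\langle U,W\rangle|\le2(\theta\,\mathbb E\|U\|^2\,\mathbb E\|W\|^2)^{1/2}$. Doubling the length therefore multiplies the largest second moment by at most $2+4\sqrt\theta$. This gives (c). □

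The next lemma handles test functions that depend on the past. It adapts a stopping-time argument of Hoffmann-Jørgensen type, used under $\phi$-mixing by Peligrad [15].

**Lemma 4.** *Let $Z_0,\dots,Z_n$ have $\phi_g\le1/4$. Let $F,B,T$ be measurable real functions such that, for every $u$ and every $i\ge1$,*

$$|F(u,\cdot)|\le B(u),\qquad P\Big(\max_{j\ge i}\Big|\sum_{t=i}^jF(u,Z_t)\Big|>T(u)\Big)\le\frac14 .$$

*Then, with an absolute constant $C$,*

$$\mathbb E\Big[\Big|\sum_{t=1}^nF(Z_0,Z_t)\Big|^6\,\Big|\,Z_0\Big]\le C\big(T(Z_0)+gB(Z_0)\big)^6 .$$

*Proof.* Let $S_t$ be the partial sums, and evaluate $T,B$ at $Z_0$. Put $\tau_0=0$, and for $j\ge1$ let $\tau_j$ be the first time that $|S_t|>j(T+gB)$. On $\{\tau_j=i\}$ we have $|S_t|\le j(T+gB)+gB$ for all $t<i+g$.

Hence $\tau_{j+1}\le n$ requires a partial sum starting at $i+g$ to exceed $T$ in modulus. By Lemma 3(a), this has probability at most $1/2$ given $Z_0,\dots,Z_i$. Thus $P(\tau_j\le n\mid Z_0)\le2^{-j}$, and the claim follows. □

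The following inequality removes the need for a mixing rate. It confines the factor $n^\gamma$ of Lemma 3(c) to the variance in a single direction. That high complexity can mask dependence was observed by Deb and Mukherjee [16], for empirical processes under polynomial $\beta$-mixing. Colourings of fixed dependency graphs are used in [17], whereas we colour a random graph of large inner products.

**Lemma 5.** *For each $0<\gamma\le1$ there are $\theta,C>0$ with the following property. Let $Y_1,\dots,Y_n$ be centered and Hilbert-valued with $\phi_1\le\theta$. If $\mathbb E\|Y_t\|^2\le a$ and $\mathbb E\langle Y_t,e\rangle^2\le b$ for all $t$ and all unit vectors $e$, then*

$$\mathbb E\Big\|\sum_tY_t\Big\|^2\le Cn(a+n^\gamma b).$$

*Proof. Step 1.* Consider $L$ terms, take $\theta\le1/4$, and put $\tau=2\sqrt{Lb}$. Join $i<j$ by an edge if $|\langle Y_i,Y_j\rangle|>\tau\|Y_i\|$. Let $d_i$ be the number of neighbours $j>i$. For a fixed vector $y$, Chebyshev's inequality gives

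$$\sum_jP\big(|\langle y,Y_j\rangle|>\tau\|y\|\big)\le1/4 .$$

Lemma 4 with $T=0$ and $B=g=1$ then shows that $\mathbb E[(1+d_i)^2\mid Y_i]$ is bounded by an absolute constant.

Colour the vertices in the order $L,L-1,\dots,1$. Give each the least positive integer not used by its already coloured neighbours. The colour of $i$ is then at most $1+d_i$. A colour class $I_c$ contains no edge, so

$$\Big\|\sum_{i\in I_c}Y_i\Big\|^2\le\sum_{i\in I_c}\big(\|Y_i\|^2+2L\tau\|Y_i\|\big)\le\sum_{i\in I_c}\big(2\|Y_i\|^2+4L^3b\big).$$

Apply Cauchy–Schwarz over the colours, using $\sum_cc^{-2}\le2$. With an absolute constant $C_*$, we obtain

$$\mathbb E\Big\|\sum_{i\le L}Y_i\Big\|^2\le2\sum_i\mathbb E\big[(1+d_i)^2(2\|Y_i\|^2+4L^3b)\big]\le C_*L(a+L^3b). \tag{6}$$

*Step 2.* Let $J=\lceil6/\gamma\rceil$ and $L=\lceil n^{1/J}\rceil$. Pad the sequence with zeros to length $L^J\le2^Jn$. For $j\le J$, cut it into consecutive blocks of length $L^j$ and divide each block sum by $L^{j/2}$. Let $a_j$ be the largest second moment of these normalized sums, and $b_j$ their largest variance in a unit direction.

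For small $\theta$, Lemma 3(c) with exponent $\gamma/2$ gives $b_j\le Cn^{\gamma/2}b$. The block sums also have $\phi_1\le\theta$, and $L^3\le8n^{\gamma/2}$. So (6) gives $a_{j+1}\le C_*(a_j+Cn^\gamma b)$. Iterating $J$ times proves the lemma, because $J$ does not depend on $n$. □

Write $\|\cdot\|_{S_q}$ for the Schatten norm. For independent centered self-adjoint matrices and $q\ge6$, the matrix Rosenthal inequality [18, Corollary 7.4] gives

$$\Big(\mathbb E\Big\|\sum_iW_i\Big\|_{S_q}^q\Big)^{1/q}\le q\Big\|\Big(\sum_i\mathbb EW_i^2\Big)^{1/2}\Big\|_{S_q}+q\Big(\sum_i\mathbb E\|W_i\|_{S_q}^q\Big)^{1/q}. \tag{7}$$

It extends to Schatten-class operators by finite-rank compression.

**Lemma 6.** *For each $q\ge6$ there are $\theta,C>0$ with the following property. Let $X_1,\dots,X_n$ be centered self-adjoint operators with $\phi_1\le\theta$, $\|X_t\|_{S_q}\le B$ and $\mathbb EX_t^2\preceq T$. Then*

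$$\Big(\mathbb E\Big\|\sum_tX_t\Big\|_{S_q}^q\Big)^{1/q}\le Cn^{2/q}\big(\sqrt n\,\|T^{1/2}\|_{S_q}+B\big).$$

*The same bound holds for identically distributed centered vectors with $\|Y_t\|\le B$, with $(\mathbb E\|Y_1\|^2)^{1/2}$ in place of $\|T^{1/2}\|_{S_q}$.*

*Proof.* Fix an integer $L$ with $qL^{1/q}+1\le L^{2/q}$. Let $a_j$ be the largest $L^q(S_q)$ norm of a sum of at most $L^j$ consecutive terms. Split a sum of at most $L^{j+1}$ terms into $L$ such sums $W_1,\dots,W_L$.

Replace $W_L,\dots,W_1$, in this order, by independent copies. At one step, let $W$ be the sum being replaced and $U$ the sum of all the others. Then $\phi(\sigma(U),\sigma(W))\le\theta$. Since $\int\|w\|^q\,d\nu=0$, Lemma 3(b) and Hölder's inequality show that the $q$th moment changes by at most

$$\int q\|u\|(\|u\|+\|w\|)^{q-1}\,d|\nu|\le2q\theta^{1/q}(La_j)^q .$$

For small $\theta$, the total change over the $L$ steps is at most $a_j^q$.

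Lemma 3(c), applied to $X_te$ with $\gamma=4/q$, gives $\mathbb EW_i^2\preceq4L^{j(1+4/q)}T$. Now (7) yields

$$a_{j+1}\le CL^{j(1/2+2/q)}\|T^{1/2}\|_{S_q}+L^{2/q}a_j,\qquad a_0\le B .$$

Solving this recursion proves the operator bound.

For vectors, use $X_t=\begin{pmatrix}0&Y_t^*\\Y_t&0\end{pmatrix}$ and $T=\mathbb EX_1^2$. Then $\|X_t\|_{S_q}=2^{1/q}\|Y_t\|$ and $\|T^{1/2}\|_{S_q}^2\le\operatorname{Tr}T=2\mathbb E\|Y_1\|^2$. □

For the rest of this subsection assume (2). Fix $0<\epsilon\le s(1-s)/12$, and write

$$n_*=\frac ng,\quad m_*=\frac mg,\quad d=\lambda^{-s},\quad\delta=\frac1{\sqrt{n_*\lambda}},\quad\sigma=\sqrt{\frac d{n_*}},\quad\Lambda=\lambda^{-\epsilon},\quad q=\Big\lceil\frac{36}\epsilon\Big\rceil .$$

Then

$$m_*^{12/q}\le\Lambda\le\sqrt d,\qquad\delta\le\lambda^{s/4},\qquad\Lambda^3\delta\le1,\qquad\sigma\le\lambda^{1/2-s/4},\qquad\sigma\delta\le\sqrt\lambda. \tag{8}$$

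Choose $\theta\le1/4$ so that Lemmas 3(c), 5 and 6 apply with this $q$ and $\gamma=4/q$, and assume $\phi_g\le\theta$.

A sum over an index interval $I$ splits into $g$ residue classes. Each class has $\phi_1\le\theta$ and at most $\lceil|I|/g\rceil$ terms. We apply the lemmas to each class and add the bounds by Minkowski's inequality.

For an interval $I$ inside a local block, put $\eta_I=\frac1n\sum_{i\in I}\xi(z_i)$. The vector $\xi$ has second moment $\lesssim d$ and norm $\lesssim\lambda^{-1/2}$. For fixed $x$, the scalar $\xi(z)(x)$ has variance and modulus $\lesssim\lambda^{-1}$. For $\Delta$ we may take $B=2/\lambda$ and $T=\lambda^{-1}\mathbb E[w_x\otimes w_x]$, so that $\|T^{1/2}\|_{S_q}\lesssim\lambda^{-1/2}d^{1/q}$. Lemma 6 therefore gives

$$\begin{aligned}(\mathbb E\|\eta_I\|_\lambda^q)^{1/q}&\lesssim n_*^{2/q-1}\big(\sqrt{d\lceil|I|/g\rceil}+\lambda^{-1/2}\big)\lesssim\Lambda^{1/2}\sigma,\\ \sup_x(\mathbb E|\eta_I(x)|^q)^{1/q}&\lesssim n_*^{2/q}\delta,\\ (\mathbb E\|\Delta\|^q)^{1/q}&\lesssim\Lambda^{1/2}\delta.\end{aligned} \tag{9}$$

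Next let $U$ be a function of the observations preceding an interval $I$ with $|I|\le n$. Let $F(U,\cdot)$ be bounded with $\rho$-mean zero. Then

$$\mathbb E\Big[\Big|\frac1n\sum_{i\in I}F(U,z_i)\Big|^6\,\Big|\,U\Big]^{1/6}\lesssim\Lambda\Big(\frac{\|F(U,\cdot)\|_{L^2(\rho)}}{\sqrt{n_*}}+\frac{\|F(U,\cdot)\|_\infty}{n_*}\Big). \tag{10}$$

To see this, fix $u$ and a starting index, and call the two norms $v$ and $B$. At most $n_*$ partial sums have a length that is a positive multiple of $g$. Lemma 6, Markov's inequality and a union bound over these sums verify the hypothesis of Lemma 4 with $T=Cgn_*^{3/q}(\sqrt{n_*}\,v+B)+gB$. This gives (10).

**Proposition 1.** *For each local block,*

$$\|\mathbb E[\Delta\eta]\|_\lambda\lesssim\sigma\delta,\qquad\mathbb EQ\lesssim1,\quad\text{where }Q=\frac1n\sum_i\eta(x_i)^6 .$$

*Proof.* Fix $v$ with $\|v\|_\lambda=1$. The covariance operator of $v(x)w_x$ has trace at most $1/\lambda$. Let $\Pi$ project onto its leading $\lceil\Lambda\rceil$ eigenvectors. The remaining eigenvalues are at most $1/(\lambda\Lambda)$. Also, $\xi$ has variance at most $M_1^2$ in every unit direction. Lemma 5 gives

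$$\mathbb E\|(I-\Pi)\Delta v\|_\lambda^2\lesssim\delta^2,\quad\mathbb E\|\Pi\Delta v\|_\lambda^2\lesssim\Lambda\delta^2,\quad\mathbb E\|\eta\|_\lambda^2\lesssim\sigma^2,\quad\mathbb E\|\Pi\eta\|_\lambda^2\lesssim\Lambda/n_* .$$

Hence $|\mathbb E\langle\Delta v,\eta\rangle_\lambda|\lesssim\sigma\delta+\Lambda\delta/\sqrt{n_*}\lesssim\sigma\delta$. Since $\Delta$ is self-adjoint, the first bound follows.

For the second, index the block by $1,\dots,n$. Fix $i$ and let $a=\lfloor(i-1)/g\rfloor$. In $\eta(x_i)$, the indices in $(ga,i]$ contribute $O(\delta^2)$. By (10), the indices after $i$ contribute a term with sixth moment $\lesssim(\Lambda\delta)^6\le1$.

The binary expansion of $a$ splits $[1,ga]$ into at most $J=\log_2(2n_*)$ aligned intervals of lengths $g2^j$. There are at most $n_*2^{-j}$ aligned intervals of length $g2^j$. Each such interval $I$ is used only by indices in the set $I^+$ of the next $|I|$ positions of the block.

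Apply Lemma 4 with $F=\eta_I(x)^6$, $B=\lambda^{-3}\|\eta_I\|_\lambda^6$ and $T=4|I|\int\eta_I^6\,dP_X$. Its hypothesis holds by Markov's inequality. With (9), we get

$$\frac1g\,\mathbb E\sum_{i\in I^+}\eta_I(x_i)^6\lesssim\Lambda\big(d^3\delta^6(2^j/n_*)^3+2^j\delta^6\big).$$

The sixth power of a sum of at most $J$ terms is at most $J^5$ times the sum of their sixth powers. Summing over $I$ and using (8) gives

$$\mathbb EQ\lesssim1+J^6\Lambda\big(d^3\delta^6/n_*+\delta^6\big)\le1+J^6\Lambda(\lambda^{1-s}+\lambda^{3s/2})\lesssim1.\qquad\square$$

**Proposition 2.** *Let $\eta_\ell,\Delta_\ell$ belong to $D_\ell$, and put $\bar\eta=\frac1k\sum_\ell\eta_\ell=\frac1m\sum_{i\le m}\xi(z_i)$. Then*

$$\bar f_{D,\lambda}-f_\lambda=\bar\eta-\frac1k\sum_\ell\mathbb E[\Delta_\ell\eta_\ell]+\mathcal R,$$

*where $\mathbb E\|\bar\eta\|_\lambda\lesssim\sqrt{d/m_*}$ and $\mathbb E\|\mathcal R\|_\lambda\lesssim\sqrt{d/m_*}+h^{-2p}+\Lambda^3\sigma\delta^2+\lambda$.*

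*Proof.* The bound on $\bar\eta$ follows from Lemma 5, since $m_*^\gamma\le d$.

On every block we always have $\|u\|_\lambda+\|\eta\|_\lambda\lesssim\lambda^{-1/2}$ and $\|\Delta\|\le\lambda^{-1}$. We may therefore assume that $\lambda$ is below a small constant.

Fix a block and let $\Omega=\{\|\Delta\|\le\Lambda\delta,\ \|\eta\|_\lambda\le\Lambda\sigma\}$. By (9), $P(\Omega^c)\lesssim\Lambda^{-q/2}\le\lambda^{18}$. On $\Omega$, both hypotheses of Lemma 2(c) hold by (8). So $v=u-\eta$ satisfies $\|v\|_\infty\lesssim\Lambda\lambda^{-s/4}$, and therefore

$$\|v\|_\infty/h\lesssim\Lambda\lambda^{(1-s)/4}\to0\quad\text{as }\lambda\to0 .$$

Put $H=h^{-2p}(1+Q)^{1/2}$. Since $2p+1\le3$, Lemma 1 gives

$$v=-\Delta\eta-\Delta v-E,\qquad\|E\|_\lambda\lesssim H+h^{-2p}\|v\|_\infty^{2p}\|v\|_\lambda. \tag{11}$$

Absorbing the small multiples of $\|v\|_\lambda$ yields $\|v\|_\lambda\lesssim\Lambda^2\sigma\delta+H$.

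If $H\ge\Lambda^2\sigma\delta$, then (11) gives $\|E\|_\lambda\lesssim H$. Otherwise $\|v\|_\lambda\lesssim\Lambda^2\sqrt\lambda$ and $\|v\|_\infty\lesssim\Lambda^2$. The last term of (11) is then $\lesssim h^{-2p}\Lambda^6\sqrt\lambda\le H$, and again $\|E\|_\lambda\lesssim H$. Consequently, on $\Omega$,

$$\|u-\eta+\Delta\eta\|_\lambda=\|\Delta v+E\|_\lambda\lesssim H+\Lambda^3\sigma\delta^2 .$$

Proposition 1 and the crude bounds on $\Omega^c$ now give

$$\mathbb E\|u-\eta+\Delta\eta\|_\lambda\lesssim h^{-2p}+\Lambda^3\sigma\delta^2+\lambda,\qquad\mathbb E\|\Delta\eta\|_\lambda^2\lesssim\Lambda^4\sigma^2\delta^2+\lambda^{15}.$$

Since $n\ge g$, the sequence of blocks has $\phi_2\le\theta$. Apply Lemma 3(c) to the even and odd blocks separately:

$$\mathbb E\Big\|\frac1k\sum_\ell\big(\Delta_\ell\eta_\ell-\mathbb E[\Delta_\ell\eta_\ell]\big)\Big\|_\lambda^2\lesssim\frac{\Lambda^5\sigma^2\delta^2}k+\lambda^{15}\le\frac d{m_*}+\lambda^{15}.$$

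Averaging the local expansions completes the proof. □

### 3.4. Proofs of the Main Results

**Proof of Theorem 1.** On a local block let $L_{K,D}v=\frac1n\sum_iv(x_i)K_{x_i}$. With the operator norm of $(\mathcal H_K,\|\cdot\|_K)$, define

$$t=\lambda^{-1/2}\big(\|L_\lambda^{-1/2}(L_{K,D}-L_K)\|+\|\eta\|_\lambda\big),\qquad\zeta=\lambda^{-1/2}\|L_\lambda\eta\|_K .$$

Since $\Delta=L_\lambda^{-1}(L_{K,D}-L_K)$, we have

$$\|\Delta\|\le t,\qquad\|\Delta u\|_\lambda\le t\Psi,\qquad|\langle\eta,u\rangle_\lambda|\le\zeta\Psi,\qquad\|\eta\|_\lambda\le\min\{\zeta,t\sqrt\lambda\}.$$

Suppose $t\le1/2$. Lemma 2(c) gives $\|u\|_\lambda\lesssim h^{-2p}+\|\eta\|_\lambda\lesssim\sqrt\lambda$, so all residuals are bounded by a constant. Lemma 1 then gives $\|u-\eta\|_\lambda\lesssim h^{-2p}+t\|\eta\|_\lambda$.

Suppose $t>1/2$. Then $\|u\|_\lambda\lesssim h^{-2p}+t\Psi$. Indeed, this follows from Lemma 2(c) if $\|\eta\|_\lambda\le c_0h\sqrt\lambda$. Otherwise $t>c_0h$, and it follows from Lemma 2(b) because $\Psi^2/(h\sqrt\lambda)\lesssim h\Psi$. Lemma 2(a) now gives

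$$\Psi\lesssim h^{-2p}+\min\{\zeta,1,t^2\sqrt\lambda\}\le h^{-2p}+\min\{\zeta,\lambda^{1/4}t\}.$$

Using $th^{-2p}\le h^{-2p}+t^2\sqrt\lambda$, we obtain in both cases

$$\|u-\eta\|_\lambda\lesssim h^{-2p}+t^2\sqrt\lambda+\min\{t\zeta,\lambda^{1/4}t^2\}. \tag{12}$$

For Hilbert-valued variables at lag $\ell$ and $0<\beta<1$, the inequality of Dehling and Philipp [19] states that

$$|\mathbb E\langle Y,Y'\rangle-\langle\mathbb EY,\mathbb EY'\rangle|\le15\alpha_\ell^\beta\|Y\|_{L^{2/(1-\beta)}}\|Y'\|_{L^{2/(1-\beta)}} .$$

For bounded variables the case $\beta=1$ follows by a limit.

The uncentered summands in $t\sqrt\lambda$ have norm $\lesssim\|w_x\|_\lambda$, where the operator is measured in the Hilbert–Schmidt norm. Their squared $L^{2/(1-\beta)}$ norms are therefore $\lesssim\lambda^{-s-\beta(1-s)}$. The summands in $\zeta\sqrt\lambda$ are bounded by a constant. Summing covariances as in [9] gives

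$$\mathbb Et^2\lesssim\frac{\mathcal N_n}{n\lambda},\qquad\mathbb E\zeta^2\lesssim\frac{A_n}{n\lambda},\qquad\mathbb E\|\bar\eta\|_\lambda^2\lesssim\frac{\mathcal N_m}m .$$

Since $\mathcal N_n\le A_n/\lambda$, we have $\sqrt\lambda\,\mathcal N_n\le\min\{\sqrt{\mathcal N_nA_n},\lambda^{1/4}\mathcal N_n\}$. Take expectations in (12), average over the machines, and add $\mathbb E\|\bar\eta\|_\lambda+R\lambda^r$. □

**Proof of Theorem 2.** Take $\epsilon=s(1-s)/12$. Propositions 1 and 2, together with $\Lambda^3\delta\le1$, give

$$\mathbb E\|\bar f_{D,\lambda}-f^*\|_\rho\lesssim\lambda^r+\sqrt{d/m_*}+\sigma\delta+h^{-2p}=\mathcal B.\qquad\square$$

**Proof of Corollary 1.** Fix $g$ with $\phi_g\le\theta$. As $r>1/2$, (3) implies (2) for large $m$, and each term of $\mathcal B$ is $O(\lambda^r)$.

For the converse use Theorem 3, which is proved in Section 4. The first two terms of $\mathcal B$ force $\lambda\asymp m^{-1/(2r+s)}$, and the last two then force (3). □

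**Proof of Theorem 4.** Apply Proposition 2 to the partitions into $k$ blocks and into $2k$ blocks. The term $\bar\eta$ is the same for both. On each machine $\Delta=(\Delta'+\Delta'')/2$ and $\eta=(\eta'+\eta'')/2$, so

$$2\Delta\eta-\tfrac12(\Delta'\eta'+\Delta''\eta'')=\tfrac12(\Delta'\eta''+\Delta''\eta').$$

It remains to bound the means of the two cross terms. Fix $\|v\|_\lambda=1$, and apply (10) to the second half, conditionally on the first.

With $F=\langle\Delta'v,\xi(z)\rangle_\lambda$, the two norms in (10) are $\lesssim\|\Delta'\|$ and $\lesssim\lambda^{-1/2}\|\Delta'\|$. By (9),

$$\mathbb E|\langle\Delta'\eta'',v\rangle_\lambda|\lesssim\Lambda^2\delta/\sqrt{n_*}.$$

With $F=v(x)\eta'(x)-\langle v,\eta'\rangle_\rho$, the expected $L^2$ norm is at most $\sup_x(\mathbb E\eta'(x)^2)^{1/2}\lesssim\Lambda\delta$. The expected supremum norm is $\lesssim\Lambda\sigma/\lambda$. Thus

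$$\mathbb E|\langle\Delta''\eta',v\rangle_\lambda|\lesssim\Lambda^2\big(\delta/\sqrt{n_*}+\sigma\delta^2\big).$$

The theorem follows, since $\delta/\sqrt{n_*}=g/(n\sqrt\lambda)$ and $\sigma\delta^2=(g/n)^{3/2}\lambda^{-1-s/2}$. □

**Proof of Corollary 2.** Choose $\epsilon$ small and then fix $g$ with $\phi_g\le\theta$. The third restriction on $\kappa$ gives admissibility for large $m$. The first two make the last two terms in Theorem 4 of order $O(\lambda^r)$. □

## 4. Lower Bound Setup

This section proves Theorem 3. Take $\mathcal X=\mathbb N$, $K(i,j)=\mathbf 1\{i=j\}$ and $P_X(\{j\})=\mu_j\propto j^{-1/s}$. The eigenvalues of $L_K$ are the $\mu_j$, so Assumption 1 holds. For small $\lambda$, the set $\mathcal J=\{j:\lambda\le\mu_j\le2\lambda\}$ has mass $\gtrsim\lambda^{1-s}$.

It suffices to treat $g=2$. Indeed, take a sequence with $\phi_2=0$ and local size $2n/g$, and repeat each observation $g/2$ times. This gives $\phi_g=0$ and changes neither the estimator nor $\mathcal B$. Note also that (2) forces $n\lambda\to\infty$ and $h\to\infty$ as $\lambda\to0$.

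On a block, put $N_j=\sum_i\mathbf 1\{x_i=j\}$, $S_j=\sum_iy_i\mathbf 1\{x_i=j\}$ and $f^{\rm ls}(j)=S_j/(N_j+n\lambda)$. The local robust estimator $f$ satisfies $|f(j)|\le1$, since otherwise clipping would lower the objective. Its first-order condition gives

$$f^{\rm ls}(j)-f(j)=\frac{\sum_{i:x_i=j}\omega(y_i-f(j))}{N_j+n\lambda}=O(h^{-2p}). \tag{13}$$

Let $\bar f^{\rm ls}$ be the average of the local functions $f^{\rm ls}$. We give one example for each term of $\mathcal B$.

### 4.1. Effect of the Regularization Parameter

Take independent noiseless data with $f^*=\mu_j^{r-1/2}\mathbf 1_{\{j\}}$ for one $j\in\mathcal J$. Then $\|h_\rho\|_\rho=1$. By concavity,

$$\mathbb Ef^{\rm ls}(j)\le\frac{\mu_j}{\mu_j+\lambda}f^*(j)\le\frac23f^*(j).$$

Hence $\mathbb E\|\bar f^{\rm ls}-f^*\|_\rho\ge\lambda^r/3$.

Next take independent data with $y$ a random sign independent of $x$, so that $f^*=0$. For $j\in\mathcal J$, Chebyshev's inequality shows that $N_j\in[n\lambda/2,3n\lambda]$ with probability at least $1/2$. Khintchine's inequality given the inputs, followed by Cauchy–Schwarz over the machines, yields

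$$\mathbb E|\bar f^{\rm ls}(j)|\gtrsim\frac1{\sqrt k}\,\mathbb E\frac{\sqrt{N_j}}{N_j+n\lambda}\gtrsim\frac1{\sqrt{m\lambda}} .$$

By Jensen's inequality, $\mathbb E\|\bar f^{\rm ls}\|_\rho\gtrsim(m\lambda^s)^{-1/2}$.

### 4.2. Effect of the Number of Machines

Let $x_t'\sim P_X$ and random signs $y_t$, $t\in\mathbb Z$, all be independent. Set $x_t=x_{t-1}'$ if $y_{t-1}=y_t=1$, and $x_t=x_t'$ otherwise. The sequence $(x_t,y_t)$ is stationary with $\phi_2=0$. Also $x_t\sim P_X$ is independent of $y_t$, so $f^*=0$.

Fix $j\in\mathcal J$, and put $Z=N_j-n\mu_j$ and $A=n(\mu_j+\lambda)$. Given the signs, two inputs are independent unless they use the same $x'_t$. This happens only for $x_t$ and $x_{t+1}$, exactly when $(y_{t-1},y_t,y_{t+1})=(-1,1,1)$. Therefore

$$\mathbb ES_j=0,\qquad\mathbb E[S_jZ]=\frac{(n-1)\mu_j(1-\mu_j)}4 .$$

Splitting into even and odd indices gives $\mathbb ES_j^2\lesssim n\lambda$ and $\mathbb EZ^4\lesssim(n\lambda)^2$. Now use

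$$f^{\rm ls}(j)=\frac{S_j}A-\frac{S_jZ}{A^2}+\frac{S_jZ^2}{A^2(A+Z)},\qquad A+Z\ge n\lambda .$$

It follows that $-\mathbb Ef^{\rm ls}(j)\ge c(n\lambda)^{-1}-C(n\lambda)^{-3/2}\gtrsim(n\lambda)^{-1}$. Summing over $\mathcal J$ gives

$$\mathbb E\|\bar f^{\rm ls}\|_\rho\ge\|\mathbb E\bar f^{\rm ls}\|_\rho\gtrsim\frac1{n\lambda^{(1+s)/2}} .$$

### 4.3. Effect of the Robustification Parameter

Take independent data with $y$ independent of $x$, equal to $1$ with probability $1/3$ and to $-1/2$ otherwise. Then $f^*=0$ and $\mathbb Ef^{\rm ls}(1)=0$.

Consider any sequence of admissible parameters with $\lambda\to0$. By the law of large numbers and (13), $f(1)\to0$ in probability. The exact order assumption gives $h^{2p}\omega(t)\to c_Gt|t|^{2p}$ uniformly on $[-2,2]$. So (13) and bounded convergence yield

$$-h^{2p}\,\mathbb Ef(1)\longrightarrow c_G\,\mathbb E\big[y|y|^{2p}\big]=c_G(1-4^{-p})/3\ne0 .$$

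Thus $\mathbb E\|\bar f_{D,\lambda}\|_\rho\ge\sqrt{\mu_1}\,|\mathbb Ef(1)|\gtrsim h^{-2p}$ for all admissible parameters with small $\lambda$.

Let $W$ be the largest expected error of $\bar f_{D,\lambda}$ in the four examples. The last example gives $W\gtrsim h^{-2p}$. By (13), the first three show that $W+Ch^{-2p}$ is at least a constant times each of the other terms of $\mathcal B$. Hence $W\gtrsim\mathcal B$, which proves Theorem 3. □

## 5. Conclusions

For bounded outputs and parameters in the range (2), uniform mixing enters our bound for the distributed robust algorithm only through a lag $g$ at which $\phi_g$ is small. For losses of exact order $p$, the bound is attained up to constants under the conditions of Theorem 3. The limit on the number of machines already appears for stationary one-dependent data. When $r>1/2$, a half-sample correction passes this limit without moving data between machines.

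We have not determined the best number of machines in Theorems 1 and 4. Unbounded outputs and the case $s=0$ are also outside the scope of our proofs.
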